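\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[A dimension-free converse under Markovian noise]{A dimension-free converse for quantum information storage under Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Singh and Datta bounded the one-shot quantum capacity $Q_\eps(\Phi^n)$ of a Markovian memory by its infinite-time zero-error value plus about $\log\frac1{1-\eps}$, once $n$ exceeds a time set by the dimension and the spectral gap of the channel $\Phi$. We prove a converse with the same additive constant at times that depend on neither. For $\eps<1$, $\theta>0$ and $0<\delta\le\frac12$,
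\[
Q_\eps(\Phi^n)\le Q_\delta(\Phi)+\log\tfrac1{1-\eps}+\theta
\qquad\text{whenever}\qquad n\ge C(\eps,\theta)\,\delta^{-1}\log^2(1/\delta).
\]
The bound persists under arbitrary error correction between the steps. It extends the infinite-time bounds on the quantum capacity to every channel on a separable Hilbert space, with vanishing error in place of zero error. Examples show how little room is left. The additive constant is optimal as $\delta\to0$. For $\eps>0$, the dependence of the time on $\delta$ is optimal up to the logarithmic factor. No such bound holds with the private capacity on the left.
\end{abstract}

\maketitle

\section{Introduction}

A quantum memory whose environment retains no record of earlier times is described by the powers $\Phi^n$ of a quantum channel. The number of qubits that it can hold for $n$ steps with error $\eps$ is the one-shot quantum capacity $Q_\eps(\Phi^n)$. For a memory of finite dimension $d$, Singh and Datta \cite{SD24} proved that
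\begin{equation}\label{eq:SD}
\log D\le Q_\eps(\Phi^n)\le \log D+\log\frac{1}{1-\eps-\|\Phi^n-\Phi_\infty^n\|_\diamond}
\end{equation}
whenever the denominator is positive. Here $\Phi_\infty$ is the peripheral part of $\Phi$, and $D$ is the size of the largest matrix block in its peripheral space. They proved the same bounds for the private capacity. Related infinite-time statements are in \cite{SRD24,FRT24}, and \cite{SD25} treats parallel copies of $\Phi^n$.

The lower bound in \eqref{eq:SD} is attained without error. At long times, therefore, tolerating an error $\eps$ buys at most $\log\frac1{1-\eps}$ qubits. The drawback is the meaning of ``long''. The estimate in \cite{SD24} is of order $d^2\log d$ for a fixed spectral gap, and it diverges as the gap closes. In infinite dimensions the peripheral space does not govern the capacity at all \cite[Example 2.8]{FRT24}.

In this paper we ask how much of \eqref{eq:SD} survives if nothing may depend on the dimension or the spectrum. The number $D$ cannot survive, since channels arbitrarily close to the identity have $D=1$. We show that the comparison between large and small error does survive, with the same constant. If a memory holds $q$ qubits for $n$ steps with error $\eps$, then it holds $q-\log\frac1{1-\eps}-\theta$ qubits for one step with error $O(\log^2 n/n)$. The implied constant depends only on $\eps$ and on the slack $\theta>0$. We then give examples which show that neither the loss in qubits nor the rate can be improved substantially, and that the private half of \eqref{eq:SD} has no such extension.

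Earlier finite-time results use properties of the particular noise. Fast convergence is known for GNS-symmetric channels \cite{FGRT26}, and the memories studied in \cite{MRW15,FMS22} undergo tensor-product noise. Masajada, Philip and Streltsov \cite{MPS26} show that entanglement decays exponentially along a chain of copies of a finite-dimensional channel without a correctable subspace, at a rate that depends on the channel. For classical chains, the connection with zero-error codes goes back to \cite{NFT07}. The closest dimension-free statement that we know is Kitaev's structure theorem \cite{Kit24}, which assumes that $\Phi^2$ is close to $\Phi$ in diamond norm. We assume only that one code performs tolerably. The behaviour of passive and active capacities at finite times was raised as a question in \cite{FRT24}.

The main difficulty is to lower the error without paying for it in qubits. Decoupling \cite{HHWY08} reaches error $\delta$ by giving up of order $\log(1/\delta)$ qubits, and this loses everything in the limit that leads to \eqref{eq:SD}. Our argument optimizes the input afresh at every time, as Dobrushin's contraction argument does \cite{Dob56}. The objective, however, is the fidelity of the given decoder \emph{minus} a small multiple of the fidelity of a random subcode. At some time, this penalty barely changes during the next step. A suitable filter then turns the optimal input into a code whose error, apart from a term of order $1/n$, is stretched-exponentially small in the inverse of the original error.

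\medskip
\noindent{\bf Layout of the paper:} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the converse (Theorem~\ref{thm:main}), its consequences and its limits (Theorem~\ref{thm:limits}), and then proves the converse. Appendix~\ref{app:tech} contains the technical lemmas and Appendix~\ref{app:ex} the examples.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite-dimensional except in Section~\ref{sec:inf}. We use the same letter for a system and its Hilbert space, and we omit tensor factors on which an operator acts as the identity $I$. Logarithms are binary unless written as $\ln$. For operators, $\|\cdot\|$ is the operator norm and $\re X=(X+X^\dagger)/2$. The symbol $\{H>t\}$ denotes a spectral projection of $H$. For a vector $v$, not necessarily normalized, $v_X$ is the marginal of $\ket v\bra v$ on the system $X$. We write $\pi_k=I/k$ for the maximally mixed state on $\CC^k$, and $\phi_k$ for the maximally entangled unit vector in $\CC^k\otimes\CC^k$.

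For $\rho,\sigma\ge0$ put $\sqrt F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We use the standard properties of the fidelity \cite{Wat18}: Uhlmann's theorem, monotonicity under channels and, for states, the bound $2-2\sqrt F(\rho,\sigma)\le\|\rho-\sigma\|_1$ and the triangle inequality for $\arccos\sqrt F$.

\subsection{Quantum and private communication}
The capacities are those of \cite{SD24}. A $(k,\eps)$ protocol for a channel $\Phi_{A\to B}$ is a pair of channels $\mathcal E_{\CC^k\to A}$ and $\mathcal D_{B\to\CC^k}$ such that $\mathcal D\circ\Phi\circ\mathcal E$ preserves every pure state of $\CC^k$ and a reference system with fidelity at least $1-\eps$. The supremum of $\log k$ over such protocols is $Q_\eps(\Phi)$.

We need the private capacity only at zero error. The quantity $C_0^{\rm p}(\Phi)$ is the logarithm of the largest number of input states that have orthogonal outputs under $\Phi$ and a common output under a complementary channel.

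\subsection{Entanglement generation}
Let $R=\CC^k$. Most of the proof concerns the error
\[
e_k(\Phi):=1-\max_{\psi_{RA},\,\mathcal D}\ \bra{\phi_k}\,\mathcal D\circ\Phi(\psi_{RA})\,\ket{\phi_k},
\]
where $\psi_{RA}$ is any state. A pure state attains the maximum. A $(k,\eps)$ protocol gives $e_k(\Phi)\le\eps$, and Lemma~\ref{lem:worst} goes in the other direction. Absorbing one channel into the input or into the decoder shows that
\begin{equation}\label{eq:bottleneck}
\max\{e_k(\Phi),e_k(\Psi)\}\le e_k(\Psi\circ\Phi).
\end{equation}
The \emph{test} of a decoder $\mathcal D$ is the operator $\Pi_{RB}=\mathcal D^*(\ket{\phi_k}\bra{\phi_k})$. It satisfies
\begin{equation}\label{eq:test}
0\le\Pi\le I,\qquad \Tr_R\Pi=I/k.
\end{equation}

\subsection{Chains}
A \emph{chain} is a composable sequence of channels $\Phi_i:B_{i-1}\to B_i$, $1\le i\le n$, called its \emph{links}. We write
\[
(k,e)\xrightarrow{\ L\ }(j,e')
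\]
if every chain with $n\ge L$ and $e_k(\Phi_n\circ\dots\circ\Phi_1)\le e$ has a link with $e_j(\Phi_i)\le e'$. The dimensions of the systems $B_i$ are unrestricted. By \eqref{eq:bottleneck}, it suffices to check the case $n=L$. Arrows compose and their lengths multiply, since a chain of $L_1L_2$ links is a chain of $L_1$ blocks with $L_2$ links each.

\subsection{Random subspaces}
Let $1\le j<k$ and $R'=\CC^j$, and let $U:R'\to R$ be a Haar random isometry. For $\eta,t\in(0,1)$ define
\begin{equation}\label{eq:kappa}
\kappa(k,j,\eta,t):=\sup_{G,W}\Big\|\frac1j\,\E\,\Tr_{R'}\{U^\dagger WU>1-t\}\Big\|.
\end{equation}
The supremum is over all systems $G$ and all operators $0\le W\le I$ on $RG$ with $\Tr_RW=\eta kI$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\eps\in[0,1)$ and $\theta>0$ there is a constant $C=C(\eps,\theta)\ge1$ with the following property. Let $\Phi_1,\dots,\Phi_n$ be a chain, let $q=Q_\eps(\Phi_n\circ\dots\circ\Phi_1)$, and let $\delta\in(0,\frac12]$. If
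\begin{equation}\label{eq:time}
n\ge\frac C\delta\,\Big(\min\Big\{\log\frac1\delta,\ q\Big\}\Big)^2,
\end{equation}
then
\begin{equation}\label{eq:main}
Q_\eps(\Phi_n\circ\dots\circ\Phi_1)\le\max_iQ_\delta(\Phi_i)+\log\frac1{1-\eps}+\theta.
\end{equation}
\end{theorem}

We first describe what the theorem implies and how far it could be strengthened.

\subsection{Infinite-time capacities in infinite dimensions}\label{sec:inf}
Let $\Phi$ be a completely positive trace-preserving map on the trace class of a separable Hilbert space. The definition of $Q_\eps$ is unchanged, and now allows the value $+\infty$. Put
\[
Q_\infty(\Phi):=\inf_{m\ge1}\ \inf_{\delta>0}\ Q_\delta(\Phi^m).
\]
This is the number of qubits that can be kept for any prescribed time with any prescribed positive error. In finite dimensions it equals $\log D$, by \eqref{eq:SD}.

\begin{corollary}\label{cor:inf}
For every such $\Phi$ and every $\eps\in(0,1)$,
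\[
Q_\infty(\Phi)\le\lim_{n\to\infty}Q_\eps(\Phi^n)\le Q_\infty(\Phi)+\log\frac1{1-\eps}.
\]
\end{corollary}

\begin{proof}
The sequence $Q_\eps(\Phi^n)$ is nonincreasing, and the lower bound holds by definition. For the upper bound, fix $m\ge1$, $\delta\le\frac12$, $\theta>0$ and $\eps'\in(\eps,1)$. Take $n\ge C(\eps',\theta)\delta^{-1}\log^2(1/\delta)$ and any $(k,\eps)$ protocol for $\Phi^{mn}$.

Let $P_N$ project onto the first $N$ basis vectors, and put $\mathcal T_N(\rho)=P_N\rho P_N+\Tr[(I-P_N)\rho]\ket1\bra1$. Then $\mathcal T_N\to\id$ pointwise in trace norm. Insert $\mathcal T_N$ after the encoder and after each block $\Phi^m$. The resulting channels on $\CC^k$ converge to the original one, so for large $N$ we obtain a $(k,\eps')$ protocol for a chain of $n$ finite-dimensional links. Each link has $\delta$-error capacity at most $Q_\delta(\Phi^m)$. Theorem~\ref{thm:main} gives $\log k\le Q_\delta(\Phi^m)+\log\frac1{1-\eps'}+\theta$. This bounds $Q_\eps(\Phi^{mn})$, and hence the limit. Now take the infimum over $m,\delta,\theta,\eps'$.
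\end{proof}

For example, a memory that can keep a qubit for every finite time with a fixed error below $\frac12$ can do so with arbitrarily small error. The code may depend on the time. No invariant state or energy constraint is assumed.

\subsection{Active error correction}
For a noise channel $\mathcal N$, let $Q^{\rm act}_{\eps,n}(\mathcal N)$ be the supremum of $Q_\eps(\mathcal N\circ\mathcal R_{n-1}\circ\dots\circ\mathcal R_1\circ\mathcal N)$ over all recovery channels $\mathcal R_i$. This is the worst-case version of the quantity in \cite[Remark 2.2]{FRT24}.

\begin{corollary}\label{cor:act}
Let $\eps\in[0,1)$, $\theta>0$ and $n\ge2$, and suppose that $\delta_n:=C(\eps,\theta)\,n^{-1}\log^2n\le\frac12$. Then
\[
Q_{\eps/n}(\mathcal N)\le Q^{\rm act}_{\eps,n}(\mathcal N)\le Q_{\delta_n}(\mathcal N)+\log\frac1{1-\eps}+\theta.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, because $\log(1/\delta_n)\le\log n$ and $Q_\delta(\mathcal N\circ\mathcal R_i)\le Q_\delta(\mathcal N)$.

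For the lower bound, take a $(k,\delta)$ protocol for $\mathcal N$ with $\delta=\eps/n$, and let $K_a$ be Kraus operators of $\mathcal D\circ\mathcal N\circ\mathcal E$. Every state $\rho$ satisfies $\sum_a|\Tr\rho K_a|^2\ge1-\delta$. By the minimax theorem, some $K=\sum_ac_aK_a$ with $\sum_a|c_a|^2\le1$ has $\re K\ge\sqrt{1-\delta}$. Hence $|K|\ge\sqrt{1-\delta}$. After every step, decode, undo the unitary part of $K$, and encode again if another step follows. The resulting channel on $\CC^k$ dominates $\rho\mapsto|K|^n\rho|K|^n$ in the completely positive order. Its fidelity is therefore at least $(1-\delta)^n\ge1-\eps$.
\end{proof}

\subsection{Limits to further improvement}
All three obstructions below occur for powers of a single channel. They are proved in Appendix~\ref{app:ex}.

\begin{theorem}\label{thm:limits}
Let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\theta>0$ there is a channel $\Phi$ with $Q_\eps(\Phi^n)\ge Q_\delta(\Phi)+\log\frac{1-\delta}{1-\eps}-\theta$ for all $n$.
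\item[(b)] If $1\le n\le\eps/(3\delta)$, then for every $d$ there is a channel $\Phi$ on $\CC^d$ with $Q_\eps(\Phi^n)\ge\log d$ and $Q_\delta(\Phi)=0$.
\item[(c)] For all integers $n,q\ge1$ there is a channel $\Phi$ with $C_0^{\rm p}(\Phi^n)\ge q$ and $Q_{1/2}(\Phi)<3$.
\end{enumerate}
\end{theorem}

By (a), no constant smaller than $\log\frac1{1-\eps}$ works in \eqref{eq:main} for all $\delta$, however large $n$ is taken. By (b), the factor $1/\delta$ in \eqref{eq:time} is necessary, even when $q$ is bounded by a sufficiently large constant. In that case \eqref{eq:time} has exactly the right order in $\delta$. By (c), the left side of \eqref{eq:main} cannot be replaced by the private capacity, whatever the additive constant, although the two capacities obey the same bound in \cite{SD24}.

\subsection*{Proof of Theorem~\ref{thm:main}}
The following lemma is the heart of the argument.

\begin{lemma}\label{lem:round}
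Let $k/2\le j<k$, $e\ge0$ and $\lambda,s,t>0$. Suppose that $\eta:=e+5\lambda<1$ and $s^2<t<1$. Then, for every $L\ge1$,
\[
(k,e)\xrightarrow{\ L\ }\Big(j,\ \frac{\kappa(k,j,\eta,t)}{1-s^2/t}+\frac{2(e+\lambda)}{\lambda sL}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Choice of the link.} For a state $\omega_{RB}$ with purification $v\in RBG$, put
\[
v^U=\sqrt{k/j}\;U^\dagger v,\qquad h(\omega)=\E\,\sqrt F\big(v^U_{R'G},\ \pi_j\otimes v_G\big).
\]
The value of $h$ does not depend on the purification. It lies in $[0,1]$ because $\E\|v^U\|^2=1$.

Consider a chain of $L$ links whose composition has error at most $e$. Let $\Pi_L$ be the test of an optimal decoder, and put $\Pi_{i-1}=\Phi_i^*(\Pi_i)$. Each $\Pi_i$ satisfies \eqref{eq:test}, and $\|\Pi_i\|\ge\|\Pi_0\|\ge1-e$. Define
\[
g_i=\max_{\omega}\big[\Tr\omega\Pi_i-\lambda h(\omega)\big],\qquad\text{so that}\qquad\|\Pi_i\|-\lambda\le g_i\le1.
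\]
If $\omega$ attains $g_{i-1}$, then using $\Phi_i(\omega)$ in the definition of $g_i$ gives $g_i-g_{i-1}\ge\lambda[h(\omega)-h(\Phi_i(\omega))]$. Since $g_L-g_0\le e+\lambda$, there are an index $i$ and a maximizer $\omega$ for $g_{i-1}$ with
\begin{equation}\label{eq:drop}
h(\omega)-h(\Phi_i(\omega))\le\frac{e+\lambda}{\lambda L}.
\end{equation}
Fix them, and abbreviate $B=B_{i-1}$, $\Pi=\Pi_{i-1}$, $g=g_{i-1}$ and $p=\|\Pi\|$. Let $P$ be the support projection of $\omega$. Choose the purification $v$ so that $v_G$ is invertible.

\smallskip
\emph{The support of the maximizer.} We claim that
\begin{equation}\label{eq:support}
\Tr_RP\le\frac{I}{k(1-\eta)}.
\end{equation}
Let $R''$ be a copy of $R'$. For a contraction $J:B\to R''RB$, define an operator on $RB$ by
\[
X_U(J)=\sqrt{k/j}\ \bra{\phi_j}_{R'R''}\,(U^\dagger\otimes J).
\]
Then $\langle v,X_U(J)v\rangle=\langle\phi_j\otimes v,Jv^U\rangle$, and $\phi_j\otimes v$ purifies $\pi_j\otimes v_G$. By Uhlmann's theorem, every state $\omega'$ satisfies
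\[
h(\omega')=\max_{X\in\mathcal X}\re\Tr\omega'X,\qquad\mathcal X=\{\E\,X_U(J_U)\},
\]
where $(J_U)$ ranges over measurable families of contractions. The set $\mathcal X$ is convex, and it is compact by weak-$*$ compactness. We have $X_U^\dagger X_U\le\frac kjUU^\dagger$ and $\Tr_RX_U^\dagger X_U=\frac{k}{j^2}J_U^\dagger J_U$. Since $X^\dagger X\le\E X_U^\dagger X_U$, every $X\in\mathcal X$ obeys
\begin{equation}\label{eq:X}
\|X\|\le1,\qquad\Tr_RX^\dagger X\le\frac{k}{j^2}I\le\frac4kI.
\end{equation}

By the minimax theorem, some $X=\E X_U(J_U)$ forms a saddle point with $\omega$ for the function $\Tr\omega(\Pi-\lambda\re X)$. Thus
\begin{equation}\label{eq:eigen}
(\Pi-\lambda\re X)P=gP,
\end{equation}
and $J_U$ attains the maximum in Uhlmann's theorem for almost every $U$.

For such a $U$, let $T=\Tr_{R'G}\ket{v^U}\bra{\phi_j\otimes v}$, which maps $R''RB$ to $B$. Optimality means that $\re\Tr J_UT=\|T\|_1$, and the singular value decomposition then gives $J_UT=|T|$. The range of $|T|$ lies in $R''\otimes\ran P$. The range of $T$ is the whole support of $v^U_B$, because $\pi_j\otimes v_G$ is invertible. It follows that $(I-P)J_Uv^U=0$, so $(I-P)X_U(J_U)v=0$. Averaging over $U$ gives $XP=PXP$.

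Equation \eqref{eq:eigen} now becomes
\[
P=\Big(\Pi-\frac\lambda2X^\dagger\Big)P\Big(gI+\frac\lambda2PXP\Big)^{-1},
\]
where the inverse has norm at most $(p-3\lambda/2)^{-1}$. The norm $\|Y\|_r:=\|\Tr_RYY^\dagger\|^{1/2}$ satisfies $\|YZ\|_r\le\|Y\|_r\|Z\|$. By \eqref{eq:test} and \eqref{eq:X}, $\|\Pi\|_r\le\sqrt{p/k}$ and $\|X^\dagger\|_r\le2/\sqrt k$. Hence
\[
k\,\|\Tr_RP\|\le\Big(\frac{\sqrt p+\lambda}{p-3\lambda/2}\Big)^2\le\frac1p\Big(\frac{1+\lambda/p}{1-3\lambda/(2p)}\Big)^2\le\frac1{p-5\lambda}\le\frac1{1-\eta},
\]
which is \eqref{eq:support}.

The vector $v_G^{-1/2}v$ has marginal $P$ on $RB$. Its marginal on $RG$ therefore has norm $\|\Tr_RP\|$. Consequently
\[
W:=I-k(1-\eta)\,v_G^{-1/2}v_{RG}\,v_G^{-1/2}
\]
is admissible in \eqref{eq:kappa}. Put $\sigma=\pi_j\otimes v_G$, $\rho_U=v^U_{R'G}$ and $N_U=\{U^\dagger WU>1-t\}$. Then
\begin{equation}\label{eq:order}
\rho_U=\frac{\sigma^{1/2}(I-U^\dagger WU)\sigma^{1/2}}{1-\eta}\ge t\sigma-t\sigma^{1/2}N_U\sigma^{1/2},\qquad\E\Tr\sigma N_U\le\kappa(k,j,\eta,t).
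\end{equation}

\smallskip
\emph{The new code.} Fix $U$, and let $V:B\to B_iE$ be a Stinespring isometry of $\Phi_i$. After enlarging $B_i$, Uhlmann's theorem provides a unit vector $u$ with
\[
u_{R'GE}=\pi_j\otimes(Vv)_{GE},\qquad\langle u,Vv^U\rangle=\sqrt F\big((Vv^U)_{R'GE},u_{R'GE}\big).
\]
Note that $u_{R'G}=\sigma$. The number $d_U:=\sqrt F(\rho_U,\sigma)-\langle u,Vv^U\rangle$ has mean $h(\omega)-h(\Phi_i(\omega))$.

Consider the Fuchs--Caves operator \cite{FC95}
\[
M=\sigma^{-1/2}(\sigma^{1/2}\rho_U\sigma^{1/2})^{1/2}\sigma^{-1/2}
\]
on $R'G$. It satisfies $M\sigma M=\rho_U$, so it has the same support as $\rho_U$. Taking inverses on this support, $\Tr M\sigma=\Tr M^{-1}\rho_U=\sqrt F(\rho_U,\sigma)$. Expanding the square gives
\[
\big\|M^{1/2}u-M^{-1/2}Vv^U\big\|^2=2d_U.
\]
Let $Z=\{M\ge s\}$, and take $w=ZM^{-1}v^U$ as the input to $\Phi_i$. The two terms in
\[
u-Vw=(I-Z)u+ZM^{-1/2}\big(M^{1/2}u-M^{-1/2}Vv^U\big)
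\]
are orthogonal. Lemma~\ref{lem:dec} therefore yields
\begin{equation}\label{eq:code}
e_j(\Phi_i)\le\|u-Vw\|^2\le\Tr\sigma(I-Z)+\frac{2d_U}s.
\end{equation}
By $M\sigma M=\rho_U$ and \eqref{eq:order},
\[
s^2\Tr\sigma(I-Z)\ge\Tr\rho_U(I-Z)\ge t\Tr\sigma(I-Z)-t\Tr\sigma N_U.
\]
Thus $\Tr\sigma(I-Z)\le(1-s^2/t)^{-1}\Tr\sigma N_U$. Insert this into \eqref{eq:code}, average over $U$, and apply \eqref{eq:drop} and \eqref{eq:order}.
\end{proof}

We now lower the error in three stages. Put $f=1-\eps$, and fix $\beta\in(0,\frac12]$ with $(1-\beta)^3\ge2^{-\theta}$.

\step{Stage 1: From error $\eps$ to a small constant}

For every $\tau\in(0,1)$ there is $L_1=L_1(\eps,\beta,\tau)$ such that, for every $k$,
\begin{equation}\label{eq:stage1}
(k,\eps)\xrightarrow{\ L_1\ }(j,\tau)\qquad\text{for some $j$ with }(1-\beta)fk\le j\le k.
\end{equation}
We may assume that $\tau<\eps$. The idea is to discard dimensions slowly, so that the product of dimension and fidelity is almost conserved. Set
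\[
\zeta=\frac{\beta}{1+2\ln(1/f)},\qquad\gamma_0=\frac{\zeta f\tau}5.
\]
Suppose that $k\ge1/\gamma_0$ and $e\in[\tau,\eps]$. Let $j=k-\lceil\gamma_0k\rceil$, so that $\gamma:=1-j/k$ lies in $[\gamma_0,2\gamma_0]$. For $\eta=e+5\lambda$ we have
\[
\frac{\eta^2}{\eta+\gamma}=\eta-\gamma+\frac{\gamma^2}{\eta+\gamma}\le e-\gamma+5\lambda+\frac{4\gamma_0^2}\tau.
\]
Apply Lemma~\ref{lem:round} and Lemma~\ref{lem:random}(i). Choose $\lambda$, $t$, $s$ and $1/L_0$ small, in this order and depending only on $\eps,\beta,\tau$. We obtain $(k,e)\xrightarrow{L_0}(j,e')$, where $e'\ge0$ is given by $(1-\gamma)e'=e-\gamma+5\gamma_0^2/\tau$. Equivalently,
\[
j(1-e')=k(1-e-\zeta f\gamma_0)\ge(1-\zeta\gamma_0)\,k(1-e).
\]
In particular,
\[
\frac{1-e'}{1-e}\ge\frac{1-\gamma_0/2}{1-\gamma_0}\ge\exp(\gamma_0/2).
\]

Starting from $e=\eps$, the error falls below $\tau$ within $m=\lceil2\ln(1/f)/\gamma_0\rceil$ rounds. Throughout these rounds, the product of dimension and fidelity is at least $(1-\zeta\gamma_0)^mfk\ge(1-\beta)fk$, and so is the dimension. If the initial dimension satisfies $k\ge2/(f\gamma_0)$, every round is therefore allowed, and \eqref{eq:stage1} holds with length $L_0^m$. For the finitely many smaller $k$, use Lemma~\ref{lem:small} with $j=\lceil fk\rceil$.

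\step{Stage 2: From a small constant to error $y$, in nearly linear time}

Let $\varphi(y)=(\ln\frac1y)^{-3/2}$. There is $y_*=y_*(\beta)>0$ such that, for $0<y\le y_*$ and $k\ge2/\varphi(y)$,
\begin{equation}\label{eq:stage2}
(k,y_*)\xrightarrow{\ L_2\ }(j,y)\qquad\text{with }(1-\beta)k\le j\le k\text{ and }L_2\le y^{-1}\ln^2(1/y).
\end{equation}
We shall decrease $y_*$ finitely many times.

Consider first a single round. Put $\ell=\ln(1/y)$ and $x=\varphi(y)=\ell^{-3/2}$, and suppose that $k\ge1/x$. Let $j=k-\lceil x^{1/8}k\rceil$, so that $\gamma=1-j/k$ lies in $[x^{1/8},2x^{1/8}]$. Apply Lemma~\ref{lem:round} and Lemma~\ref{lem:random}(ii) with
\[
e=\lambda=x,\qquad\eta=6x,\qquad t=\gamma/4,\qquad s^2=\gamma/8.
\]
The resulting error is at most
\[
24x\exp\big(-\ell^{9/8}/96\big)+\frac{12x^{-1/16}}{L}.
\]
If $y_*$ is small, the first term is at most $y/2$. Hence
\begin{equation}\label{eq:oneround}
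(k,x)\xrightarrow{\ L\ }(j,y)\qquad\text{with }j\ge(1-2x^{1/8})k\text{ and }L\le25x^{-1/16}/y.
\end{equation}

Now require that $\varphi(y)\ge2^8y$ on $(0,y_*]$ and that $4\varphi(y_*)^{1/8}\le\beta$. Put $y_0=y$ and $y_{l+1}=\varphi(y_l)$, and let $m$ be the first index with $y_m>y_*$. Use \eqref{eq:oneround} to pass from $y_m$ to $y_{m-1}$, and so on down to $y_0$. The fraction of dimensions lost is at most
\[
2\sum_{l=1}^my_l^{1/8}\le4y_m^{1/8}\le4\varphi(y_*)^{1/8}\le\beta.
\]
All dimensions thus remain at least $k/2\ge1/y_1$, so every round is allowed.

The bound on $L_2$ follows by induction on $m$. For $m=1$, the length is at most $25\ell^{3/32}/y$. For $m>1$, it is at most
\[
\frac{25x^{-1/16}}y\cdot\frac{\ln^2(1/x)}x=\frac{25}y\,\ell^{51/32}\Big(\frac32\ln\ell\Big)^2.
\]
Both expressions are at most $\ell^2/y$ when $y_*$ is small. This proves \eqref{eq:stage2}.

\step{Stage 3: Very small errors, in linear time}

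Put $z_j=(200j^2)^{-2}$. If $0<y\le e\le z_j$, then
\begin{equation}\label{eq:stage3}
(j,e)\xrightarrow{\ L_3\ }(j,y)\qquad\text{with }L_3\le4e/y.
\end{equation}
Indeed, Lemma~\ref{lem:add} gives $(j,e)\xrightarrow{2}\big(j,\frac e2(1+7j^2\sqrt e)^2\big)$. After $l$ applications, the quantity $j^2\sqrt e$ is at most $(3/4)^l/200$. The product of all the factors $(1+7j^2\sqrt e)^2$ is therefore at most $\exp(56/200)<2$. Hence $(j,e)\xrightarrow{2^m}(j,2^{1-m}e)$ for every $m$, and \eqref{eq:stage3} follows.

\step{Combining the stages}

Choose $k_0=k_0(\beta)$ so that $z_k\le y_*$ and $k\ge2/\varphi(z_k)$ for all $k\ge k_0$. Put $\tau=z_{k_0}$ and $y=\beta\delta/4$. The theorem is trivial for $q=0$, so let $k=2^q\ge2$. By \eqref{eq:stage1},
\[
(k,\eps)\xrightarrow{\ L_1\ }(k_1,\tau),\qquad(1-\beta)fk\le k_1\le k,
\]
and $L_1$ depends only on $\eps$ and $\theta$.

Let $y'=\max\{y,z_{k_1}\}\le1/16$. If $y'\ge\tau$, put $j=k_1$ and $L_2=1$. Otherwise $k_1>k_0$ and $k_1\ge2/\varphi(y')$, so \eqref{eq:stage2} applies. In both cases,
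\[
(k_1,\tau)\xrightarrow{\ L_2\ }(j,y'),\qquad(1-\beta)k_1\le j\le k_1,\qquad L_2\le\ln^2(1/y')/y'.
\]
If $y'=y$, put $L_3=1$. Otherwise $y'=z_{k_1}\le z_j$, and \eqref{eq:stage3} takes us to $(j,y)$. The total length satisfies
\[
L_1L_2L_3\le\frac{4L_1}y\ln^2\frac1{y'}\le\frac{16L_1}{\beta\delta}\Big(\min\Big\{\ln\frac4{\beta\delta},\ 2\ln(200k^2)\Big\}\Big)^2.
\]
For a suitable $C(\eps,\theta)$, this is at most the right side of \eqref{eq:time}. Hence some link has $e_j(\Phi_i)\le\beta\delta/4$. Lemma~\ref{lem:worst} gives
\[
Q_\delta(\Phi_i)\ge\log\big((1-\beta)j\big)\ge\log\big((1-\beta)^3fk\big)\ge q-\log\frac1{1-\eps}-\theta.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}
The constant $\log\frac1{1-\eps}$ in the quantum converse of Singh and Datta comes from the factorization of the evolution into many steps. It needs neither a spectral gap, nor a bound on the dimension, nor identical steps. Their identification of private with quantum capacity does not hold uniformly in this way. Two matters remain open.
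\begin{itemize}
\item \textbf{The time scale:} We do not know whether the squared minimum in \eqref{eq:time} can be removed when both $q$ and $1/\delta$ are large. The constant $C(\eps,\theta)$ produced by our proof is also very large.
\item \textbf{Classical messages:} Our argument uses random subspaces of a quantum reference system. We make no claim about the classical or entanglement-assisted capacities.
\end{itemize}

\appendix

\section{Technical results}\label{app:tech}

The first two lemmas are forms of standard arguments, namely decoupling \cite{HHWY08} and expurgation \cite{BKN00}.

\begin{lemma}\label{lem:dec}
Let $V:A\to BE$ be a Stinespring isometry of $\Phi$, and let $B'\supseteq B$ and $R'=\CC^j$. Suppose that the unit vector $u\in R'B'GE$ satisfies $u_{R'GE}=\pi_j\otimes u_{GE}$. Then $e_j(\Phi)\le\|u-Vw\|^2$ for every vector $w\in R'AG$.
\end{lemma}

\begin{proof}
We may assume that $w\ne0$. By uniqueness of purifications, an isometry on $B'$ takes $u$ to $\phi_j\otimes u'$ for some unit vector $u'$. Use this isometry to decode, and use $w_{R'A}/\|w\|^2$ as the input. The fidelity is at least
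\[
|\langle u,Vw\rangle|^2/\|w\|^2=1-\min_{c\in\CC}\|u-cVw\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:worst}
If $e_j(\Phi)\le y$ and $0<4y<\beta<1$, then $Q_{4y/\beta}(\Phi)\ge\log((1-\beta)j)$.
\end{lemma}

\begin{proof}
Let $\psi$ be an optimal pure input and $\mathcal D$ an optimal decoder. Then $F(\psi_R,\pi_j)\ge1-y$. By Uhlmann's theorem, some maximally entangled vector on $R$ and an enlargement of $A$ has fidelity at least $1-y$ with $\psi$. Map the enlargement back to $A$ by a channel that fixes the states on $A$. This gives an encoder $\mathcal E$ whose output on $\phi_j$ has fidelity at least $1-y$ with $\psi$. By the triangle inequality, $\mathcal D\circ\Phi\circ\mathcal E$ preserves $\phi_j$ with root fidelity at least $\cos(2\arcsin\sqrt y)=1-2y$.

Choose Kraus operators of this channel so that only one of them, $K$, has nonzero trace, and so that this trace is positive. Then $H=I-\re K\ge0$ and $\Tr H\le2yj$. The range of $\{H\le2y/\beta\}$ has dimension at least $(1-\beta)j$. Every pure state $\xi$ of this subspace and a reference system is preserved with fidelity at least $|\langle\xi,K\xi\rangle|^2\ge1-4y/\beta$. Finally, append to the decoder a channel into the subspace that has the projection as one of its Kraus operators.
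\end{proof}

\begin{lemma}\label{lem:random}
Let $1\le j<k$ and $\gamma=1-j/k$.
\begin{enumerate}
\item[(i)] For all $\eta,t\in(0,1)$,
\[
(1-\gamma)\,\kappa(k,j,\eta,t)\le\Big[\frac{\eta}{\sqrt{\eta+\gamma}}+\Big(2+\frac1{\eta+\gamma}\Big)\sqrt t\,\Big]^2.
\]
\item[(ii)] If $1/k\le\eta<1$, then $(1-\gamma)\,\kappa(k,j,\eta,\gamma/4)\le\eta\exp\big(-\gamma^2/(16\eta)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an admissible $W$. Put $S=UU^\dagger$ and $N=U\{U^\dagger WU>1-t\}U^\dagger$. On random operators, define the seminorm $\|Y\|_*=\|k^{-1}\E\Tr_RYY^\dagger\|^{1/2}$. Both claims are bounds on $\|N\|_*^2$.

(i) Let $\Delta=(1-\gamma)I-S$, so that $\E\Delta=0$ and $\Delta N=-\gamma N$. By unitary invariance, $\E\,\Delta\otimes\Delta$ is a combination of the identity and the swap. The coefficients are fixed by $\Tr\Delta=0$ and $\Tr\Delta^2=k\gamma(1-\gamma)$. This gives
\[
\E\,\Delta W\Delta=\frac{\gamma(1-\gamma)}{k^2-1}\,(k\Tr_RW-W)\le\gamma\eta I,
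\]
where we used $\gamma\ge1/k$. Put $\alpha=1/(\eta+\gamma)$ and $Y=\alpha(\eta I-W\Delta)W^{1/2}$. Then
\[
\E\,YY^\dagger\le\alpha^2(\eta^2W+\gamma\eta W^2)\le\alpha\eta W,
\]
so $\|Y\|_*^2\le\alpha\eta^2$.

Since $N(I-W)N\le tI$, we have $\|(I-W^{1/2})N\|\le\|(I-W)N\|\le\sqrt t$. Moreover,
\[
\alpha(\eta I-W\Delta)N=N-\alpha\gamma(I-W)N,\qquad\|\alpha(\eta I-W\Delta)\|\le1+\alpha.
\]
Hence $\|N-YN\|\le(2+\alpha)\sqrt t$. We conclude that $\|N\|_*\le\|Y\|_*+(2+\alpha)\sqrt t$.

(ii) Let $r=\eta k\ge1$, $t=\gamma/4$ and $m=\lceil\gamma/(4\eta)\rceil$. Then $(m-1)r\le\gamma k/4$. Define a linear map from operators on $R^{\otimes m}$ to operators on $G$ by
\[
\mathcal W(Y_1\otimes\dots\otimes Y_m)=\Tr_R(Y_1W\cdots Y_mW).
\]
We have $N\le(1-t)^{-m}(SWS)^m$. Since $S$ acts on $R$ alone, it follows that
\begin{equation}\label{eq:markov}
\E\Tr_RN\le(1-t)^{-m}\,\mathcal W(\E S^{\otimes m}).
\end{equation}

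Let permutations $\nu$ of $\{1,\dots,m\}$ act on the tensor factors. Write $|\nu|$ for the least number of transpositions with product $\nu$, which is $m$ minus the number of cycles. We claim that
\begin{equation}\label{eq:perm}
\|\mathcal W(\nu)\|\le r^{1+|\nu|}.
\end{equation}
The argument is of the kind used by Haagerup and Thorbj{\o}rnsen \cite{HT99}. With $w_x=W^{1/2}\ket x_R$,
\[
\mathcal W(\nu)=\sum_{x_1,\dots,x_m}w_{x_{\nu(1)}}^\dagger w_{x_2}\ w_{x_{\nu(2)}}^\dagger w_{x_3}\cdots w_{x_{\nu(m)}}^\dagger w_{x_1}.
\]
Each index occurs twice. Give it an auxiliary register, and attach $\bra x$ to its left occurrence and $\ket x$ to its right occurrence. The sum becomes a product of $2m$ operators. If the left occurrence has no dagger, the two factors belonging to the index are $\sum_x\bra x\otimes w_x=W^{1/2}$ and its adjoint, of norm at most $1$. Otherwise they are $\sum_x\ket x\otimes w_x$ and its adjoint, of norm $\|\Tr_RW\|^{1/2}=\sqrt r$. The second case occurs for $x_1$, and for those $x_l$ with $\nu^{-1}(l)<l$. The least element of a cycle never satisfies this inequality, so there are at most $|\nu|$ such $l$. This proves \eqref{eq:perm}.

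Next we use Jucys' identity \cite{Juc74} in the group algebra:
\[
\Omega_z:=\sum_\nu z^{m-|\nu|}\nu=\prod_{l=1}^m(z+\mathsf J_l),\qquad\mathsf J_l=\sum_{a<l}(a\ l).
\]
Let $\Gamma$ be a $k\times k$ matrix of standard complex Gaussians, independent of $S$. Wick's formula gives $\E(\Gamma S\Gamma^\dagger)^{\otimes m}=\Omega_j$ and $\E(\Gamma\Gamma^\dagger)^{\otimes m}=\Omega_k$. By Schur--Weyl duality, $\E S^{\otimes m}$ commutes with $\Gamma^{\otimes m}$. Hence $(\E S^{\otimes m})\,\Omega_k=\Omega_j$.

Give $\sum_\nu c_\nu\nu$ the norm $\sum_\nu|c_\nu|r^{|\nu|}$. This norm is submultiplicative because $r\ge1$. The element $\mathsf J_l$ has norm $(l-1)r\le\gamma k/4$, so each $k+\mathsf J_l$ can be inverted by a Neumann series. Consequently $\Omega_j\Omega_k^{-1}$ has norm at most $\big(\frac{1-3\gamma/4}{1-\gamma/4}\big)^m$. By \eqref{eq:markov} and \eqref{eq:perm},
\[
\|N\|_*^2\le\eta\Big(\frac{1-3\gamma/4}{(1-\gamma/4)^2}\Big)^m\le\eta(1-\gamma/4)^m\le\eta\exp\Big(-\frac{\gamma^2}{16\eta}\Big).\qedhere
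\]
\end{proof}

The next lemma treats codes of bounded dimension. It adapts the martingale argument of Maassen and K\"ummerer for quantum trajectories \cite{MK06}.

\begin{lemma}\label{lem:small}
If $1\le j\le k$, $(j-1)/k<1-e$ and $\tau>0$, then $(k,e)\xrightarrow{L}(j,\tau)$ for some $L=L(k,j,e,\tau)$.
\end{lemma}

\begin{proof}
Consider a chain of $n$ links with total error at most $e$, and suppose that $e_j(\Phi_i)>\tau$ for every $i$. We bound $n$. Start with an optimal pure input $\psi_0$. Given $\psi_{i-1}$, apply a Stinespring isometry $V$ of $\Phi_i$, and measure its environment $E$ in a basis to be chosen below. Call the resulting random pure state $\psi_i$, and let $\rho_i$ be its marginal on $R$. The states $\rho_i$ form a martingale, so
\begin{equation}\label{eq:mart}
\sum_{i=1}^n\E\|\rho_i-\rho_{i-1}\|_2^2\le1.
\end{equation}

The average of the states $\psi_i$ is the state of the memory at time $i$, which can be decoded with fidelity at least $1-e$. Monotonicity of the fidelity gives $1-e\le\E(\Tr\sqrt{\rho_i})^2/k$. Choose $\mu>0$ so that
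\[
c:=1-e-(\sqrt{j-1}+k\sqrt\mu)^2/k>0.
\]
Then, for each $i$, the $j$th largest eigenvalue of $\rho_{i-1}$ is at least $\mu$ with probability at least $c$.

On this event there is $T:R\to\CC^j$ with $T\rho_{i-1}T^\dagger=\pi_j$ and $\|T\|^2\le1/\mu$. Put $\xi=V\psi_{i-1}$ and $\Delta=\xi_{RE}-\rho_{i-1}\otimes\xi_E$. Apply Lemma~\ref{lem:dec} with $w=T\psi_{i-1}$, choosing $u$ by Uhlmann's theorem. This gives
\[
\tau<\|T\Delta T^\dagger\|_1\le\|\Delta\|_1/\mu.
\]
Expand $\Delta=\sum_{a=1}^{k^2}H_a\otimes\Delta_a$ in a Hilbert--Schmidt orthonormal Hermitian basis on $R$. Since $\|H_a\|_1\le\sqrt k$, some $a$ satisfies $\|\Delta_a\|_1\ge k^{-5/2}\mu\tau$. Measure $E$ in an eigenbasis of this $\Delta_a$; outside the event, use any basis. On the event, the conditional mean of $|\Tr H_a(\rho_i-\rho_{i-1})|$ equals $\|\Delta_a\|_1$. Every term of \eqref{eq:mart} is thus at least $c\mu^2\tau^2k^{-5}$, and $n\le k^5/(c\mu^2\tau^2)$.
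\end{proof}

\begin{lemma}\label{lem:add}
Let $\Phi$ and $\Psi$ be composable channels, and let $e=e_j(\Psi\circ\Phi)$. Then
\[
e_j(\Phi)+e_j(\Psi)\le e\,(1+7j^2\sqrt e)^2.
\]
\end{lemma}

\begin{proof}
Put $b=e_j(\Psi)\le e$. By \eqref{eq:bottleneck}, we may assume that $b>0$ and $4j^2e<1$. In particular $j\ge2$. Let $R=\CC^j$, and let $B$ be the intermediate system. Take an optimal input and an optimal decoder $\mathcal D$ for $\Psi\circ\Phi$. Let $v\in RBG$ purify the intermediate state, and let $J:B\to R''E$ be a Stinespring isometry of $\mathcal D\circ\Psi$. Put
\[
N=I-\ket{\phi_j}\bra{\phi_j}_{RR''},\qquad H=J^\dagger NJ,\qquad\vartheta=\frac1{2j^2},\qquad P=\{H\le\vartheta\}.
\]
Then $H\ge bI$, $\langle v,Hv\rangle=e$ and $\|(I-P)v\|^2\le2j^2e$. We shall modify $J$ so as to lower the error by $b$ on the range of $P$.

For an operator $Y=\sum_a\ket a_R\otimes Y_a$, write $\widetilde Y=\sum_a\bra a\otimes Y_a$. Note that $\|\widetilde Y\|\le\sqrt j\,\|Y\|$. Let $\iota$ be the inclusion of $\ran P$ in $RB$, and put $\Gamma=\widetilde\iota^{\,\dagger}\widetilde\iota$. Since $I-H$ is a test and $(1-\vartheta)P\le I-H$,
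\[
\|\Gamma\|=\|\Tr_RP\|\le\frac1{j(1-\vartheta)}.
\]
The partial trace of $\Gamma$ over $\CC^j$ is $I$. So the positive operator $\Delta=\frac1{j(1-\vartheta)}I-\Gamma$ has partial trace $\frac\vartheta{1-\vartheta}I$. The standard inequality $\Delta\le j\,I\otimes\Tr_{\CC^j}\Delta$ now gives
\[
\Gamma\ge\frac{1-j^2\vartheta}{j(1-\vartheta)}I\ge\frac I{2j}.
\]

For $x\ge b$, let $\chi(x)=1-\sqrt{1-b/x}$, so that $0\le\chi(x)\le b/x$. Put $Y=NJ\chi(H)\iota$. Then $\|Y\|\le\sqrt b$ and $\|J^\dagger Y\|\le b$. The operator $K=\widetilde Y\,\Gamma^{-1}\widetilde\iota^{\,\dagger}$ maps $B$ to $R''E$ and satisfies
\[
(I_R\otimes K)P=NJ\chi(H)P,\qquad\|K\|\le j\sqrt{2b},\qquad\|J^\dagger K\|\le\sqrt2\,jb.
\]
Thus $\|(J-K)^\dagger(J-K)-I\|\le4j^2b<1$. The polar part $J'$ of $J-K$ is therefore an isometry within distance $4j^2b$ of $J-K$.

Use $J'$ to decode the output of $\Phi$. We have
\[
N(J-K)v=NJ\big(I-\chi(H)P\big)v-NK(I-P)v.
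\]
The first term has squared norm $\langle v,(H-bP)v\rangle\le e-b+2j^2e^2$. The second has norm at most $2j^2e$. Hence
\[
\sqrt{e_j(\Phi)}\le\|NJ'v\|\le\sqrt{e-b}+(\sqrt2\,j+2j^2+4j^2)e\le\sqrt{e-b}+7j^2e.
\]
Square this inequality and add $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}\label{app:ex}

Let $\mathcal Z_d$ be complete dephasing on $\CC^d$. We use the fact that a mixture of pure states of Schmidt rank at most $D$ has fidelity at most $D/j$ with $\phi_j$, also after any decoder.

\step{(a) The additive constant}
Let $k=\lfloor D/(1-\eps)\rfloor$ and $\Phi=\id_{\CC^D}\otimes\mathcal Z_k$. Then $\Phi^n=\Phi$ and $Q_\delta(\Phi)\le\log\frac D{1-\delta}$.

For $x\in\mathbb Z_k$, let $P_x$ project onto the span of $\ket x,\dots,\ket{x+D-1}$ in $\CC^k$. The encoder performs the measurement with operators $P_x/\sqrt D$. It stores $x$ in the classical factor and the remaining state in $\CC^D$. The decoder maps $\CC^D$ back onto $\ran P_x$. For an input with marginal $\rho$, the fidelity is
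\[
\frac1D\sum_x(\Tr\rho P_x)^2\ge\frac1{Dk}\Big(\sum_x\Tr\rho P_x\Big)^2=\frac Dk\ge1-\eps.
\]
Thus $Q_\eps(\Phi^n)\ge\log k$, and the claim follows for large $D$.

\step{(b) The time}
Let $\Phi=(1-3\delta)\id+3\delta\mathcal Z_d$. Without any coding, the error after $n$ steps is at most $3n\delta\le\eps$. On the other hand, a code of dimension $j\ge2$ for $\Phi$ has fidelity at most $1-3\delta+3\delta/j<1-\delta$.

\step{(c) Private communication}
We concatenate channels of the type introduced by Leung, Li, Smith and Smolin \cite{LLSS14}. Let $a\ge2$ be a power of two, and let $Z$ be the diagonal matrix with entries $\exp(2\pi\mathrm i\,y/a)$, $0\le y<a$. The channel $\mathcal L_a$ has input $\CC^a\otimes\CC^a$. It applies to the second factor a unitary $V$ drawn from a finite unitary $2$-design, and then applies $\sum_x\ket x\bra x\otimes Z^x$. It outputs the first factor together with the classical label $V$. We first show that
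\begin{equation}\label{eq:LLSS}
1-e_j(\mathcal L_a)\le j^{-1}+j^{-1/2}.
\end{equation}

Write a pure input as $\sum_x\ket x\otimes\psi_x$ with $\psi_x\in R\otimes\CC^a$, and put $p_x=\|\psi_x\|^2$. Given $V$, the $(x,x')$ block of the output is $\rho_{xx'}=\Tr_{\CC^a}(O\ket{\psi_x}\bra{\psi_{x'}})$, where $O=V^\dagger Z^{x-x'}V$. For $x\ne x'$ the unitary $O$ is traceless, so $\E\,O\otimes O^\dagger=(a\,\mathrm{SWAP}-I)/(a^2-1)$. It follows that
\[
\sum_{x\ne x'}\E\|\rho_{xx'}\|_2^2\le\frac a{a^2-1}\sum_{x\ne x'}p_xp_{x'}\le\frac1{a+1}.
\]
Given $V$, any test satisfies $\|\Pi\|_2^2\le\Tr\Pi=a/j$. By the Cauchy--Schwarz inequality, the off-diagonal blocks contribute at most $j^{-1/2}$ to the fidelity. The diagonal blocks form a separable state and contribute at most $j^{-1}$. This proves \eqref{eq:LLSS}.

Now put $a_n=2^q$ and $a_{i-1}=a_i^2$. The memory is a direct sum of sectors $i=0,\dots,n$, where sector $i$ holds $\CC^{a_i}$ and a list of $i$ labels. The channel $\Phi$ first measures the sector and the labels. If $i<n$, it applies $\mathcal L_{a_{i+1}}$, appends the new label and moves to sector $i+1$. If $i=n$, it outputs a fixed state. Every branch obeys \eqref{eq:LLSS}, whose right side is below $\frac12$ for $j\ge8$. Hence $Q_{1/2}(\Phi)<3$.

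Write $\CC^{a_0}=\CC^{a_n}\otimes Y$, where $Y$ collects the factors discarded during the first $n$ steps. Encode a message $m\in\{1,\dots,2^q\}$ in sector $0$ as $\ket m\bra m\otimes I_Y/\dim Y$. Given the labels, $\Phi^n$ applies a unitary that commutes with $\ket m\bra m\otimes I_Y$ and then discards $Y$. The receiver therefore obtains $m$ with certainty. On sector $0$, a complementary channel outputs the labels and $Y$. The labels are independent of $m$, and given the labels, $Y$ is maximally mixed. Hence $C_0^{\rm p}(\Phi^n)\ge q$. \qed

\end{document}
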